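# Combinatorial types and coefficient reduction for the 0-1 knapsack problem with a single continuous variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 0-1 knapsack polytope depends only on which sets of items fit. Once a continuous variable is added to the constraint, the face structure of the convex hull also depends on the amounts by which the other sets fail to fit. Here we ask how many face structures arise, and how far the coefficients can be reduced without changing the face structure.

With $n$ binary variables and one unbounded continuous variable, we show that there are $2^{\Theta(n^2\log n)}$ face structures, against $2^{\Theta(n^2)}$ in the pure case. This many occur even among instances with the same pure knapsack set. Every face structure can be realized with integer coefficients of $O(n^2\log n)$ bits each, and some require $\Omega(n^2\log n)$ bits, against $\Theta(n\log n)$ in the pure case. The tight points of all sequentially lifted continuous cover inequalities can be preserved with $O(n^2)$ bits, so for large $n$ they do not determine the face structure.

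**Key words.** mixed 0-1 knapsacks – coefficient reduction – face lattice – lifting – threshold functions

## 1. Introduction

We consider the mixed 0-1 knapsack set

$$Y=\Big\{(y,s)\in B^n\times R^1_+:\ \sum_{j\in N}a_jy_j\le b+s\Big\},$$

where $B=\{0,1\}$, $N=\{1,\dots,n\}$, $a_j>0$ for $j\in N$, and $0\le b<\sum_{j\in N}a_j$.

Marchand and Wolsey [9] derived five families of facets of conv$(Y)$, and concluded that its structure is richer than that of the knapsack set $Y_0=\{y\in B^n: ay\le b\}$. One visible difference is that their coefficients involve the excess $\lambda$ of a cover. Thus two constraints with the same set $Y_0$ can give polyhedra with different faces. We ask how large this effect is.

For pure knapsacks the corresponding questions are classical. Bradley, Hammer and Wolsey [3] studied the replacement of a constraint by one with smaller coefficients and the same 0-1 solutions. Integer coefficients of $(\frac12+o(1))n\log n$ bits always suffice [10] and are sometimes necessary [8], [1]. The number of different knapsack sets is $2^{(1+o(1))n^2}$ [13]. All logarithms are to base 2. For mixed sets, later work such as [2] and [11] has developed the lifting theory of [9], but we know of no treatment of these two questions.

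Each $y\in B^n$ gives one vertex of conv$(Y)$. We say that two instances have the same *type* if this labelling of the vertices identifies their face lattices. Let $\tau(n)$ be the number of types. Let $\ell(n)$ be the least number such that every type is realized by integer data not exceeding $2^{\ell(n)}$. We prove that

$$(1-o(1))\,n^2\log n\ \le\ \log\tau(n)\ \le\ (2+o(1))\,n^2\log n, \tag{1}$$

$$\big(\tfrac1{16}-o(1)\big)\,n^2\log n\ \le\ \ell(n)\ \le\ \big(\tfrac12+o(1)\big)\,n^2\log n. \tag{2}$$

So one continuous variable multiplies the worst-case length of the coefficients by a factor of order $n$. The general theory of regular subdivisions [5] gives only $\log\tau(n)=O(n^3)$. The upper bound in (2) is a routine use of Cramer's rule, and the point of (2) is that its order cannot be improved.

Section 2 contains the definitions and a small example. The upper bounds are proved in Section 3. In Section 4 we describe instances in which the continuous variable turns sums of weights into coefficients of faces. These give the lower bound in (1) in Section 5, and the lower bound in (2) in Section 6. In Section 7 we show that the continuous cover inequalities of [9] depend on the data much less finely. We end with some open questions.

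## 2. Cells and types

An *instance* is a pair $(a,b)$ of real data as above. We identify subsets of $N$ with their incidence vectors, and write $a(Q)=\sum_{j\in Q}a_j$ and $t^+=\max(t,0)$. Let

$$f(y)=(ay-b)^+.$$

The vertices of conv$(Y)$ are the points $(y,f(y))$ with $y\in B^n$. The unbounded faces lie over the faces of the unit cube, whatever the data. The bounded faces are defined by inequalities of the form $\pi y\le\pi_0+s$.

**Definition 1.** *A nonempty set $T\subseteq B^n$ is a* cell *if there is $(\pi,\pi_0)$ such that $\pi y-f(y)\le\pi_0$ for all $y\in B^n$, with equality exactly on $T$. The* type *of an instance is its family of cells.*

Equivalently, the cells are the sets of optimal $y$ in the problems $\max\{\pi y-s:(y,s)\in Y\}$.

Any isomorphism between the face lattices of two instances preserves the unbounded faces. It is therefore induced by one of the $2^nn!$ symmetries of the cube. So (1) also holds for the number of unlabelled face lattices.

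*Example 1.* Take $b=9$, and let $a$ be $(7,7,3)$, $(8,7,3)$ or $(7,8,3)$. In each case the nonempty feasible sets of $Y_0$ are the singletons, and $y_1+y_2+y_3\le1+s$ is valid. The pairs

$$T_1=\{(1,0,1),(0,1,0)\},\qquad T_2=\{(0,1,1),(1,0,0)\}$$

have the same midpoint, and the sum of $f$ over $T_i$ is $a_i-6$. If $a_i=7$, the inequality is tight on $T_i$. If $a_i=8$, then $T_i$ has the larger sum and lies in no cell. Thus the three instances have three different types. □

The type retains some information on which points fit.

**Proposition 1.** *Let $Q\subseteq N$, and let $i,j\notin Q$ be distinct. The four points $Q$, $Q\cup\{i\}$, $Q\cup\{j\}$, $Q\cup\{i,j\}$ fail to form a cell if and only if $a(Q)<b<a(Q)+a_i+a_j$.*

*Proof.* The points form a face of the cube. Such a face is a cell exactly when $f$ is affine on it, since the other variables can be given coefficients of large absolute value. As $a_i,a_j>0$, this happens exactly when $(t-b)^+$ is affine on $[a(Q),a(Q)+a_i+a_j]$. □

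## 3. Upper bounds

Write $\alpha=(a,-b)$ and $\hat y=(y,1)$, so that $ay-b=\alpha\hat y$.

**Definition 2.** *For an integer $H\ge1$, two instances $\alpha,\alpha'$ are $H$-*equivalent *if $g\alpha$ and $g\alpha'$ have the same sign in $\{-,0,+\}$ for every $g\in Z^{n+1}$ with $\|g\|_\infty\le H$.*

In particular, $H$-equivalent instances agree on the sign of $ay-b$ for every $y\in B^n$.

**Proposition 2.** *Every instance is $H$-equivalent to one with integer data at most $(n+1)!\,H^{n+1}$.*

*Proof.* For each such $g$, impose $g\alpha'\ge1$, $g\alpha'=0$ or $g\alpha'\le-1$, according to the sign of $g\alpha$. A positive multiple of $\alpha$ is feasible, and every feasible point is an instance. The unit vectors are among the $g$, so the polyhedron has a vertex. Multiply the vertex by the absolute value of the determinant of a defining system, and apply Cramer's rule. □

Let $V^-=\{y\in B^n:ay\le b\}$ and $V^+=B^n\setminus V^-$, and put $H_n=\lceil(n+2)(n+1)^{(n+1)/2}\rceil$.

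**Proposition 3.** *For each partition $(V^-,V^+)$ arising in this way, there is a set $\mathcal G$ of at most $(n+1)(2^{n+1}n!)^2$ integer vectors, with entries of absolute value at most $H_n$, that has the following property. Among the instances with this partition, the signs of $g\alpha$ for $g\in\mathcal G$ determine the type.*

*Proof.* By a face of $V^\pm$ we mean the vertex set of a face of conv$(V^\pm)$, including the empty and the improper face.

Each of $V^-,V^+$ has at most $2^{n+1}n!$ faces, by a standard volume argument (see [12]). Indeed, a $d$-dimensional 0-1 polytope projects injectively onto $d$ of the coordinates. So a triangulation using its vertices has at most $d!$ maximal simplices. Every face of the polytope has the same affine hull as a face of one of these simplices.

Let $L(F)$ be the linear span of $\{\hat y:y\in F\}$. For every pair of faces $F^-$ of $V^-$ and $F^+$ of $V^+$, put a basis of $L(F^-)\cap L(F^+)$ into $\mathcal G$.

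The basis can be chosen with small entries. The intersection consists of the vectors $\sum_{y\in F^+}\gamma_y\hat y$, where $\gamma$ is a linear dependence among the $\hat y$ with $y\in F^-\cup F^+$. These dependences are spanned by those with at most $n+2$ nonzero entries, each of which is, up to sign, a minor of a 0-1 matrix of order at most $n+1$. Hadamard's inequality gives the bound $H_n$.

For a face $F$ of $V^-$, let $K^-(F)$ be the set of $p\in R^{n+1}$ such that $p\hat y\le0$ on $V^-$, with equality exactly on $F$. For a face $F$ of $V^+$, define $K^+(F)$ in the same way with $p\hat y\ge0$ on $V^+$. These sets are the relative interiors of the faces of two polyhedral cones, and $K^\pm(F)$ spans $L(F)^\perp$.

We have $p\hat y\le f(y)$ on $B^n$ if and only if $p\hat y\le0$ on $V^-$ and $(\alpha-p)\hat y\ge0$ on $V^+$. Hence a nonempty set $T$ is a cell if and only if the sets $F^\pm=T\cap V^\pm$ are faces and

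$$\alpha\in K^-(F^-)+K^+(F^+). \tag{3}$$

The set in (3) is the relative interior of the cone $K$ obtained by adding the closures of the two summands. Every face of $K$ is a sum of a face of each closure. Its span is therefore $(L(E^-)\cap L(E^+))^\perp$ for some pair of faces $E^-,E^+$.

It follows that the span of $K$ is the common zero set of some vectors of $\mathcal G$. Also, for each facet of $K$, some vector of $\mathcal G$ vanishes on the facet but not on $K$. So (3) is a system of sign conditions on vectors of $\mathcal G$. □

**Proposition 4.** *The upper bounds in (1) and (2) hold, and in (2) the sign of $ay-b$ can be preserved as well for all $y\in B^n$. For rational data, an instance of the same type with integer data of $O(n^3\log n)$ bits can be computed in polynomial time.*

*Proof.* A set of $M$ linear forms on $R^{n+1}$ has at most $(2M+1)^{n+1}$ sign vectors. So there are $2^{O(n^2)}$ partitions $(V^-,V^+)$. By Proposition 3, each gives at most $2^{(2+o(1))n^2\log n}$ types.

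Proposition 3 also shows that $H_n$-equivalent instances have the same type. Proposition 2 then gives the upper bound in (2).

Finally, given $\alpha\in Q^D$ and an integer $M$, the polynomial algorithm of Frank and Tardos [6] finds an integer vector with entries at most $2^{4D^3}M^{D(D+2)}$ in absolute value that preserves the sign of $g\alpha$ for all integer $g$ with $\|g\|_1<M$. Take $D=n+1$ and $M=(n+1)H_n+1$. □

## 4. Probe instances

Both lower bounds use instances of the following form. There is a set $S$ of *small items* and a number $W\ge a(S)$. The other items, of which there are at least two, are called *probes*. Each probe $g$ has a *capacity* $u_g\in[0,W]$, and

$$b=3W,\qquad a_g=b-u_g.$$

Thus $f(\{g\}\cup Q)=(a(Q)-u_g)^+$ for $Q\subseteq S$.

A *pattern* is a set of points of the form $\{g\}\cup Q$ with $Q\subseteq S$. We say that $Q$ is *listed at* $g$ if this point belongs to the pattern. Whether a pattern lies in a cell depends only on the type.

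**Proposition 5.**

*i) Suppose that $\pi\in R^S$ satisfies $\pi_j\le a_j$ for all $j\in S$, and that every set listed at a probe $g$ maximizes*

$$\pi(Q)-(a(Q)-u_g)^+\quad\text{over } Q\subseteq S. \tag{4}$$

*Then the pattern lies in a cell.*

*ii) Suppose that the pattern lies in a cell of an arbitrary instance on the same variables, with function $f'$. Then there is $\pi\in R^S$ such that every set listed at a probe $g$ maximizes $\pi(Q)-f'(\{g\}\cup Q)$ over $Q\subseteq S$.*

*Proof.* For i), let $M_g\ge0$ be the maximum in (4), and put $\pi_g=W-M_g$. We claim that $\pi y-f(y)\le W$ on $B^n$.

If $y$ contains no probe, this follows from $\pi(Q)\le a(Q)\le W$. If $y$ contains one probe, it holds by the choice of $\pi_g$, with equality on the pattern. If $y$ consists of $k\ge2$ probes and a set $Q\subseteq S$, then

$$\pi y-f(y)\le kW+a(Q)-\big(2kW+a(Q)-3W\big)\le W.$$

For ii), restrict the inequality defining the cell to the points whose only probe is $g$. □

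*Example 1 (continued).* These are probe instances with $S=\{3\}$ and $W=3$. Listing both $\emptyset$ and $\{3\}$ at a probe $g$ forces $\pi_3$ to equal the excess of the cover $\{g,3\}$. Doing so at both probes tests whether the two excesses are equal. □

## 5. Many types with the same knapsack set

We now add up many excesses before comparing them. The sum depends on an ordering of items of nearly equal weight, and each ordering gives a different test. Orderings were also used to produce many faces in the recent construction, by Castillo and Ferroni [4], of 0-1 polytopes with nearly factorially many facets.

### 5.1. The instances

Let $r,h\ge1$ be integers and put $m=2rh$. The small items are $e_0$, $e_1$ and a set $U=U^+\cup U^-$ with $|U^+|=|U^-|=rh$. The data depend on small parameters $w\in R^U$ and $w_0\in R$. Take $W=10m$ and

$$a_j=1+w_j\ \ (j\in U),\qquad a_{e_0}=4m,\qquad a_{e_1}=\tfrac{9m-1}2 .$$

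For $t=1,\dots,2h$ there is a probe $g_t$ of capacity $rt-\lambda_t$, where

$$\lambda_t=\frac18-\frac{t}{32rh^2}\in\Big[\frac1{16},\frac18\Big).$$

Two further probes $g_A,g_B$ have capacities

$$u_A=5m+\tfrac14,\qquad u_B=\tfrac{9m}2-\tfrac1{32}+rw_0-(r-1)w(U^+).$$

Any number of additional probes of capacity $\frac14$ may be present.

Let $\Omega$ be the set of $x\in\{1,\dots,h\}^U$ that take each value exactly $r$ times on $U^+$ and $r$ times on $U^-$. For $x\in\Omega$ and $t=1,\dots,h$, define blocks

$$D_t=\{j\in U^+:x_j=t\},\qquad D_{2h+1-t}=\{j\in U^-:x_j=t\}.$$

Put $C_t=D_1\cup\dots\cup D_t$ for $t=1,\dots,2h$. The pattern $P_x$ lists

- at $g_t$, the set $C_t$ and the sets $C_t\setminus\{j\}$ for $j\in D_t$;
- at $g_A$, the sets $U\cup\{e_0\}$ and $U^+\cup\{e_1\}$;
- at $g_B$, the sets $\{e_1\}$ and $U^+\cup\{e_0\}$.

**Proposition 6.** *For all sufficiently small $(w,w_0)$:*

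*i) for each $y\in B^n$, the sign of $ay-b$ is nonzero and does not depend on $(w,w_0)$;*

*ii) for each $x\in\Omega$, the pattern $P_x$ lies in a cell if and only if $wx=w_0$.*

*Proof.* At $(w,w_0)=0$, a point with no probe has weight below $b$, and a point with two or more probes has weight above $b$. Every $a(Q)$ with $Q\subseteq S$ is a multiple of $\frac12$, and no capacity is. This gives i).

The only listed sets that exceed their capacity are $C_t$ at $g_t$ and $U^+\cup\{e_0\}$ at $g_B$. So the sets listed at each probe have equal values in (4) exactly when

$$\pi_j=\lambda_t+w(C_t)\qquad(j\in D_t,\ t=1,\dots,2h), \tag{5}$$

$$\pi_{e_1}-\pi_{e_0}=\pi(U^-), \tag{6}$$

$$\pi_{e_1}-\pi_{e_0}=\pi(U^+)-\big(\tfrac1{32}+rw(U^+)-rw_0\big). \tag{7}$$

In $\sum_{t\le h}w(C_t)-\sum_{t>h}w(C_t)$, the coefficient of $w_j$ is $1-x_j$ for $j\in U^+$ and $-x_j$ for $j\in U^-$. Also $r\sum_{t\le h}(\lambda_t-\lambda_{t+h})=\frac1{32}$. Hence (5) gives

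$$\pi(U^+)-\pi(U^-)=\tfrac1{32}+rw(U^+)-r\,wx .$$

So, given (5) and (6), equation (7) is equivalent to $wx=w_0$. By Proposition 5 ii), this condition is necessary.

For sufficiency, define $\pi$ by (5), (6) and $\pi_{e_0}=2m$. Then $\pi_j\le a_j$ on $S$. We first check that at $(w,w_0)=0$ every maximizer of (4) is listed. In this case the coefficients on $U$ lie in $[\frac1{16},\frac18)$ and decrease strictly from block to block, and $\pi_{e_0},\pi_{e_1}<3m$.

At $g_t$, a set containing $e_0$ or $e_1$ has excess at least $3m$, and is improved by deleting that item. Among subsets of $U$, the first $rt-1$ items cause no excess, the next causes excess $\lambda_t$, and each further item adds 1. So a maximizer has $rt-1$ or $rt$ items, taken from the earliest blocks, and is listed.

At $g_A$ and $g_B$, a set containing both $e_0$ and $e_1$ has excess at least $3m$ and can be improved. A set containing neither is worse than $\{e_0\}$. There remain four cases.

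- At $g_A$ with $e_0$, all of $U$ fits and is chosen.
- At $g_A$ with $e_1$, exactly $m/2$ items of $U$ fit, and one more causes excess $\frac14$. So $U^+$ is chosen.
- At $g_B$ with $e_1$, a single item of $U$ causes excess above $\frac12$. So none is chosen.
- At $g_B$ with $e_0$, taking $m/2$ items causes excess $\frac1{32}<\frac1{16}$, and each further item adds 1. So $U^+$ is chosen.

There are finitely many sets and finitely many $x$, and $\pi$ depends continuously on the parameters. Thus, for all small $(w,w_0)$, every maximizer at these probes is still listed. If $wx=w_0$, the sets listed at each probe have equal values, so they are all maximizers. Proposition 5 i) applies. □

### 5.2. Counting

By Proposition 6, the type determines the hyperplane section $\{x\in\Omega:wx=w_0\}$. We show that there are many such sections. Zuev [13] counted threshold functions through the subspaces spanned by cube vertices in a similar spirit. The first step below is the union bound used for low-density subset sum problems [7].

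**Proposition 7.** *Let $h\to\infty$ with $m\ge h$, and let $\Omega\subseteq\{1,\dots,h\}^m$ have at least $(h/3)^m$ elements. Then $\Omega$ has at least $h^{(1-o(1))m^2}$ distinct subsets of the form $\{x\in\Omega:wx=w_0\}$.*

*Proof.* Put $\delta=\lceil h/\log h\rceil$ and $M=2(2\delta+1)^m$. Call $w\in\{1,\dots,M\}^m$ *good* if $w\xi\ne0$ for every nonzero integer vector $\xi$ with $\|\xi\|_\infty\le\delta$. Each $\xi$ excludes a fraction at most $1/M$ of the vectors $w$. So at least $M^m/2$ of them are good.

Fix a good $w$. As $wx$ takes at most $mhM$ values on $\Omega$, some level set $\Omega_w$ satisfies

$$|\Omega_w|\ge\frac{(h/3)^m}{mhM}\ge\frac1{2mh}\Big(\frac h{9\delta}\Big)^m .$$

Let $d$ be its affine dimension. Its points are at pairwise distances between $\delta$ and $h$ in the maximum norm. Comparing the volumes of balls in its affine hull gives

$$|\Omega_w|\le(2h/\delta+1)^d\le(3h/\delta)^d.$$

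Since $h/\delta\to\infty$, it follows that

$$d\ \ge\ d_0:=\frac{m\log(h/(9\delta))-\log(2mh)}{\log(3h/\delta)}=(1-o(1))m .$$

The vectors $w$ that are constant on a given set of affine dimension $d$ form a subspace of dimension $m-d$. This subspace contains at most $M^{m-d}$ points of $\{1,\dots,M\}^m$. Hence the number of distinct sets $\Omega_w$ is at least $M^{d_0}/2\ge\delta^{md_0}/2=h^{(1-o(1))m^2}$. □

**Proposition 8.** *There are $2^{(1-o(1))n^2\log n}$ instances in $n$ binary variables that have pairwise different types, but agree on the sign of $ay-b$ for every $y\in B^n$. In particular the lower bound in (1) holds.*

*Proof.* Take $r=\lceil\log n\rceil$ and $h=\lfloor(n-4)/(2r+2)\rfloor$, and add probes to reach exactly $n$ variables. Then $m=(1-o(1))n$ and $\log h=(1-o(1))\log n$. Moreover

$$|\Omega|=\Big(\frac{(rh)!}{(r!)^h}\Big)^2\ge(h/3)^m,$$

because $(rh)!\ge(rh/3)^{rh}$ and $r!\le r^r$.

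Choose one pair $(w,w_0)$ for each section given by Proposition 7, and scale it down so that Proposition 6 applies. Different sections give different types. □

All these instances have the same knapsack polytope and the same complemented knapsack polytope. These are the two polytopes from which the first two families of [9] are lifted.

## 6. Types that need large coefficients

Here the type will force a sequence of excesses to grow by a factor $n^{\Omega(n)}$ at each of $\Omega(n)$ steps. Producing such a factor takes $\Omega(n)$ items. The point of the construction is that the same items can be used at every step, in a different face each time.

We use a theorem of Alon and Vũ [1]: for every $m$ there is a nonsingular 0-1 matrix of order $m$ whose inverse has an entry of absolute value at least $m^{(1/2-o(1))m}$.

**Proposition 9.** *For every $m$ there are a set $S_0$ with $2\le|S_0|\le m+1$, positive integers $v_j$ for $j\in S_0$, and an integer $t_0$ such that*

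*i) the sets $Q\subseteq S_0$ with $v(Q)=t_0$ affinely span the hyperplane $vy=t_0$;*

*ii) $\Gamma:=v(S_0)/\min_jv_j\ge m^{(1/2-o(1))m}$.*

*Proof.* Let $A$ be the matrix of Alon and Vũ. Let $\xi$ be the column of $A^{-1}$ containing the large entry, say column $k$. Append a 1 to row $k$ of $A$ and a 0 to every other row. Together with the origin, these rows are $m+1$ affinely independent points of $B^{m+1}$. They lie on a hyperplane with normal $(\xi,-1)$.

Delete the coordinates in which the normal is zero. The projected points still span the corresponding hyperplane. Now complement the coordinates in which the normal is negative, and scale the normal to be integral. □

Let $\sigma=v(S_0)$, and let $d\in S_0$ be an item of least weight, so that $\Gamma=\sigma/v_d$. The small items are those of $S_0$, with weights $v_j$, and four more:

$$a_q=2\sigma,\qquad a_{e_0}=3\sigma,\qquad a_{e_1}=4\sigma,\qquad a_z=2\sigma-v_d .$$

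Take $W=12\sigma$. Four probes $h_1,h_2,h_3,h_4$ have capacities

$$t_0+\tfrac12,\qquad4\sigma+\tfrac12,\qquad5\sigma+\tfrac12,\qquad2\sigma+\tfrac12 .$$

For an integer $K\ge1$ and $i=1,\dots,K$, put

$$\lambda_i=(4\Gamma)^{i-K-1},\qquad\lambda_i'=2\Gamma\lambda_i,$$

so that $\lambda_{i+1}=2\lambda_i'$ for $i<K$. There is a probe $g_i$ of capacity $v_d-\lambda_i$, and a probe $g_i'$ of capacity $2\sigma-\lambda_i'$. Additional probes of capacity $\frac12$ may be present.

For $1\le i\le K$, the pattern $P_i$ lists

- at $h_1$, all $Q\subseteq S_0$ with $v(Q)=t_0$;
- at $h_2$, the sets $\{e_1\}$ and $S_0\cup\{e_0\}$;
- at $h_3$, the sets $\{e_0,q\}$ and $S_0\cup\{e_1\}$;
- at $g_i$ the set $\{d\}$, and at $g_i'$ the set $S_0$.

For $1\le i<K$, the pattern $P_i'$ lists

- at $h_4$, the sets $\{q\}$ and $\{d,z\}$;
- at $g_i'$ the set $\{q\}$, and at $g_{i+1}$ the empty set.

**Proposition 10.** *Each of these patterns lies in a cell.*

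*Proof.* We apply Proposition 5 i). Declare some small items *active*, and put $\pi_j=\theta a_j$ on them, where $0<\theta<\frac12$. Put $\pi_j=-1$ on the other small items, so that no maximizer of (4) uses them.

For a set of active items of weight $t$, the value of (4) is $\theta t-(t-u_g)^+$. So the maximum is attained at one of the two attainable weights $t^-<u_g<t^+$ nearest to $u_g$. The weight $t^+$ is better if $\theta(t^+-t^-)>t^+-u_g$, and $t^-$ is better if the opposite strict inequality holds.

At each probe $h_k$ used by a pattern, the listed sets have weight $u_{h_k}-\frac12$. They are maximizers because the weights are integers and $\theta<\frac12$.

For $P_i$, let all small items except $z$ be active, and take $\theta=\frac32\lambda_i/v_d$.

- At $g_i$ we have $(t^-,t^+)=(0,v_d)$ and $\theta v_d>\lambda_i$. So $\{d\}$ is a maximizer.
- At $g_i'$ we have $(t^-,t^+)=(\sigma,2\sigma)$ and $\theta\sigma<\lambda_i'$. So $S_0$ is a maximizer.

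For $P_i'$, let only $d,z,q$ be active, and take $\theta=\frac32\lambda_i'/v_d$.

- At $g_i'$ we have $(t^-,t^+)=(2\sigma-v_d,2\sigma)$ and $\theta v_d>\lambda_i'$. So $\{q\}$ is a maximizer.
- At $g_{i+1}$ we have $(t^-,t^+)=(0,v_d)$ and $\theta v_d<\lambda_{i+1}$. So $\emptyset$ is a maximizer. □

**Proposition 11.** *Every instance $(a',b')$ with integer data and of the same type has $\max_ja_j'\ge\Gamma^K/2$. Consequently the lower bound in (2) holds.*

*Proof.* Let $f'(y)=(a'y-b')^+$. Suppose that $Q\subseteq S$ and $a(Q)<u_g$. Applying Proposition 1, in both instances, to $\{g\}\cup Q$ and two other probes shows that $a'(\{g\}\cup Q)<b'$. Therefore

$$f'(\{g\}\cup Q)=0\quad\text{whenever }a(Q)<u_g. \tag{8}$$

Define the integers

$$L_i=f'(\{g_i,d\}),\qquad L_i'=f'(\{g_i',q\}).$$

Proposition 1, applied to the empty set and the items $g_1,d$, gives $L_1\ge1$.

Let $\pi$ be given by Proposition 5 ii) for the pattern $P_i$. By (8), $\pi$ is constant on the sets listed at $h_1$. By Proposition 9 i), its restriction to $S_0$ is a multiple of $v$, so $\pi(S_0)=\Gamma\pi_d$. The sets listed at $h_2$ and $h_3$ give

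$$\pi_{e_1}=\pi_{e_0}+\pi(S_0),\qquad\pi_{e_0}+\pi_q=\pi_{e_1}+\pi(S_0),$$

and hence $\pi_q=2\pi(S_0)$.

Comparing $\{d\}$ with $\emptyset$ at $g_i$ gives $\pi_d\ge L_i$. Comparing $S_0$ with $\{q\}$ at $g_i'$ gives $\pi(S_0)\ge\pi_q-L_i'$. Thus

$$L_i'\ge\pi(S_0)=\Gamma\pi_d\ge\Gamma L_i. \tag{9}$$

Now let $\pi$ be given by Proposition 5 ii) for $P_i'$. The sets listed at $h_4$ give $\pi_q=\pi_d+\pi_z$. Comparing $\{q\}$ with $\{z\}$ at $g_i'$ gives $\pi_q-L_i'\ge\pi_z$. Comparing $\emptyset$ with $\{d\}$ at $g_{i+1}$ gives $0\ge\pi_d-L_{i+1}$. Thus

$$L_{i+1}\ge\pi_d\ge L_i'. \tag{10}$$

By (9) and (10), $L_K'\ge\Gamma^K$. As $b'\ge0$, we also have $L_K'\le a'_{g_K'}+a'_q$. This proves the first claim.

The construction uses at most $m+2K+9$ binary variables. For large $n$, take $m=\lfloor n/2\rfloor$ and $K=\lfloor n/4\rfloor-5$, and add probes to reach $n$ variables. Then $K\log\Gamma\ge(\frac1{16}-o(1))n^2\log n$. □

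The bound does not depend on exact coincidences in the data. Perturb the data slightly so that $d$ is the unique lightest item of $S_0$ and $a_q<a_d+a_z$. Keep the vectors $\pi$ used in Proposition 10.

Every new maximizer is then an old one. Old maximizers below the capacity keep equal values. The only old maximizers above the capacity are single lightest items at $g_i$, and $\{q\}$ and $\{d,z\}$ at $g_i'$, and these ties are now broken in favour of the listed sets. So the proof of Proposition 11 applies to a nonempty open set of instances.

## 7. Continuous cover inequalities

Three of the families in [9] are obtained by keeping $s$ and one binary variable, and then lifting the other binary variables sequentially. Two special orders give the *continuous cover* and *continuous reverse cover* inequalities, which are (31) and (32) of [9]. Arbitrary orders give the *lifted continuous cover* inequalities of Section 4.4 of [9]. These families need less precision than the whole polyhedron.

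**Proposition 12.** *Every instance can be replaced by an integer instance, with the same sign of $ay-b$ for all $y\in B^n$, so that:*

*i) with data of $O(n\log n)$ bits, every continuous cover and continuous reverse cover inequality keeps its set of tight points;*

*ii) with data of $O(n^2)$ bits, the lifted continuous cover inequality for every cover pair and every lifting order keeps its set of tight points.*

*Proof.* For i), the formulas in [9] express each coefficient and right-hand side as an integer linear form in $\alpha$, with entries $O(n)$ for the coefficients and $O(n^2)$ for the right-hand side. The form to be used is selected by comparing weights, sums of weights and the excess of the cover. These comparisons are sign tests on forms with entries $O(1)$.

The slack at a point of $B^n$ is then a form with entries $O(n^2)$. So $H$-equivalence with $H=O(n^2)$ preserves the tight points, and Proposition 2 applies.

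For ii), let $y^0$ be an endpoint of the edge of the cube from which the lifting starts. Number the variables in lifting order, beginning with the variable of that edge. Write $y^I$ for $y^0$ with the coordinates in $I$ complemented. The lifted inequality reads $\gamma_0+\sum_{i\in I}\gamma_i\le s$ at $y^I$, where $\gamma_0=f(y^0)$ and

$$\gamma_j=\min_{I\subseteq\{1,\dots,j-1\}}\Big[f(y^{I\cup\{j\}})-\gamma_0-\sum_{i\in I}\gamma_i\Big].$$

Fix a minimizer at each step. By induction, $\gamma_j$ is the value of an integer form in $\alpha$ with entries at most $2^j$ in absolute value. Every slack is therefore a form with entries at most $2^{n+1}$ in absolute value.

In a $2^{n+1}$-equivalent instance these slacks have the same signs. So the same sets are minimizers at each step, and the same points are tight. Now apply Proposition 2. □

Combining Proposition 12 ii) with Proposition 11, we obtain for every large $n$ two instances of different types that have the same knapsack set, the same complemented knapsack set, and the same tight points for every lifted continuous cover inequality.

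## 8. Comments

We have determined the orders of growth of $\log\tau(n)$ and $\ell(n)$, but not their leading constants. For the number of types the constant lies between 1 and 2. The factor 2 in our upper bound comes from counting all pairs of faces of the two knapsack polytopes, although only some of these pairs form a cell for any one instance.

We have not shown that the bound in Proposition 12 ii) is tight. There is also a gap between the $O(n^2\log n)$ bits that always suffice and the $O(n^3\log n)$ bits that we can reach in polynomial time.

Finally, the same questions can be asked for the mixed 0-1 sets with several bounded continuous variables, and for the single node flow sets, that are considered in [9]. There the cube is cut into more than two layers, and a cell may involve a face of each. It would be interesting to know how the number of types grows with the number of continuous variables.
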